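# Identifiability of Generalized Hypergeometric Distribution (GHD) DAG Models with Unknown Node Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a generalized hypergeometric distribution (GHD) DAG model, each count variable follows a hypergeometric family whose parameter is an arbitrary function of its parents. Park and Park proved that the graph is identifiable when the family of every node is known. We prove that nothing needs to be known about the family of any node with unbounded support, not even the order of its hypergeometric series. More precisely, the class is identifiable exactly when at most one bounded node lacks a known positive moments ratio. No faithfulness, nonlinearity or genericity condition is used. The reason is that a nontrivial countable mixture from an unbounded GHD family is never a GHD. We extend the theorem to networks that combine the two classical forms of GHDs and have parent-dependent zero inflation. We also prove identifiability for almost all link functions when many bounded families are unknown, and give a consistent graph estimator for unbounded counts.

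## 1 Introduction

Directed acyclic graphical (DAG) models describe how each variable in a system depends on its direct causes. Conditional independences determine the graph at best up to Markov equivalence [21], so orienting every edge requires restrictions on the conditional distributions. For continuous data, non-Gaussian errors [18], nonlinear additive noise [17] and equal error variances [16] are well-known restrictions of this kind.

For count data, Park and Raskutti [14, 15] prove identifiability of Poisson DAG models and of models with known quadratic variance functions. Park and Park [13] extend this to generalized hypergeometric distributions (GHDs). Their link functions are arbitrary, but each node's family must be given, since their argument compares a ratio of moments with its known value. They point out that their guarantees fail to apply otherwise, and they examine that case by simulation. It is also the usual case in applications, where even a negative binomial dispersion parameter is rarely known.

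Later works relax other parts of the model. Choi, Chapkin and Ni [5] and Choi and Ni [6] treat zero-inflated Poisson and hypergeometric networks with linear or additive predictors. Bodik and Chavez-Demoulin [4] allow a finite list of exponential families, apart from exceptional links. Gao, Cai and Hara [8] allow unknown noise distributions in linear thinning equations.

The closest result on unknown families is due to Song, Park and Park [20]. They allow exponential families with completely unspecified base measures, provided that the canonical parameter is nonlinear in every parent. This leaves out the log-linear Poisson model. It also leaves out GHD families that are not exponential families, such as the Poisson-beta. None of these results covers GHD DAG models with unknown families and arbitrary links.

In this paper, we determine which families have to be known. Our main theorem shows that **no information is needed about any unbounded node**. One bounded node may be unspecified as well, and two may not. The theorem of [13] is the special case in which every node is specified. The proof rests on the observation that an omitted parent is itself a count, so it produces a *countable* mixture. We show that such a mixture leaves the entire GHD class, although continuous mixtures often stay inside it.

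We then prove identifiability for a larger class, in which each node takes either of the two classical forms of a GHD and may be zero-inflated. The form is unknown, and both the link and the inflation probability are nonparametric. The mixture property can fail in this class, and a second argument is needed to show that the failure cannot occur inside a DAG model.

Sections 2.1 and 2.2 give the notation, the models and the mixture property. Section 2.3 states the main theorem and its converse. Section 2.4 treats the larger class, and Section 2.5 treats models with many bounded nodes. Section 3 gives a consistent estimator. All proofs are in the Appendix.

## 2 GHD DAG Models and Identifiability

We first recall the models of [13] and state the property that replaces their known moments ratio. We then turn to identifiability.

### 2.1 Problem set-up and notation

Let $G=(V,E)$ be a DAG on $V=\{1,\dots,p\}$. We write $\mathrm{Pa}(j)$ and $\mathrm{De}(j)$ for the parents and descendants of $j$, and $\mathrm{Nd}(j)=V\setminus(\{j\}\cup\mathrm{De}(j))$. A *sink* is a node without children. A set of nodes is *ancestral* if it contains the parents of each of its members.

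Each variable $X_j$ is observed and takes values in a set $\mathcal X_j\subseteq\mathbb N=\{0,1,\dots\}$. For $S\subseteq V$, let $X_S=(X_j)_{j\in S}$ and $\mathcal X_S=\prod_{j\in S}\mathcal X_j$. A DAG model has joint distribution
$$P(x)=\prod_{j\in V}q_j(x_j\mid x_{\mathrm{Pa}(j)}).$$
A class of models is *identifiable* if any two members with the same joint distribution have the same graph. When we compare two models $M$ and $M'$, primes mark the objects of $M'$. Finally, $(x)_r=x(x-1)\cdots(x-r+1)$, and $\delta_t$ is the point mass at $t$.

### 2.2 Generalized Hypergeometric Distribution (GHD) DAG Models

We call $F(z)=\sum_{r=0}^{N}c_rz^r/r!$, with $1\le N\le\infty$, a *hypergeometric series* if $c_0=1$ and there are real polynomials $A$ and $B$ such that
$$B(r)\neq0\quad\text{and}\quad\frac{c_{r+1}}{c_r}=\frac{A(r)}{B(r)}>0\qquad\text{for all integers }0\le r<N.$$
We put $c_r=0$ for $r>N$. The choice $A(r)=\pm\prod_{i\le u}(r+a_i)$ and $B(r)=\prod_{i\le v}(r+b_i)$ gives ${}_uF_v[a;b;\pm z]$. Positivity of the coefficients is no restriction, because they will be rescaled factorial moments.

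When $N=\infty$, we require a positive radius of convergence and rescale $z$ so that $A$ and $B$ are monic. Then $\gamma:=\deg A-\deg B\le1$, and
$$c_{r+1}/c_r\sim r^{\gamma},\qquad c_r\le C^r\,r!,\qquad|\log c_r|=O(r\log r).\tag{1}$$
Here and below, $C$ is a positive constant that may change from line to line. The radius of convergence is $1$ if $\gamma=1$ and is infinite otherwise.

A number $\theta\ge0$ is *admissible* for $F$ if some distribution $Q_\theta$ on $\mathbb N$ has factorial moments $c_r\theta^r$. Its probability generating function (p.g.f.) is then analytic on a disc of radius greater than one and equals $F(\theta(s-1))$ near $s=1$. In particular, $Q_\theta$ is unique. These are the GHDs of [11] that are used in [13]. Table 1 lists some of them.

| Family | $F(z)$ | Support |
|---|---|---|
| Poisson | $e^z$ | unbounded |
| Negative binomial | $(1-z)^{-k}$ | unbounded |
| Poisson-beta | ${}_1F_1[a;a+b;z]$ | unbounded |
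| Negative binomial-beta | ${}_2F_1[k,a;a+b;z]$ | unbounded |
| Binomial | $(1+z)^N$ | bounded |
| Beta-binomial | ${}_2F_1[-N,a;a+b;-z]$ | bounded |

Table 1: Some GHD families and their series.

**Definition 2.1 (GHD DAG Models [13]).** A *GHD DAG model* assigns to each node $j$ a hypergeometric series $F_j$, with coefficients $c_{j,r}$ and degree $N_j\le\infty$, and a *link* $\theta_j$ from $\mathcal X_{\mathrm{Pa}(j)}$ to the admissible values of $F_j$. Here $\mathcal X_j=\{y\in\mathbb N:y\le N_j\}$. Given its parents, $X_j$ has the GHD with series $F_j$ and parameter $\theta_j(X_{\mathrm{Pa}(j)})$. No $X_j$ is identically zero.

The number $N_j$ is the supremum of the support of $X_j$, so it is determined by $P$. We call node $j$ *bounded* if $N_j<\infty$ and *unbounded* otherwise.

The argument of [13] shows that a nontrivial mixture from a GHD family lies outside that same family. For countable mixtures and unbounded families, much more is true.

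**Proposition 2.2 (No-Mixture Property).** *Let $F$ be a hypergeometric series with $N=\infty$. Let $T$ be a random variable taking countably many admissible values, and let $Y\mid T\sim Q_T$. If the distribution of $Y$ is a GHD, with any series, then $T$ is almost surely constant.*

Countability is essential, since a gamma mixture of Poisson distributions is negative binomial. Moreover, no fixed number of moments of $Y$ can establish the proposition. By Gaussian quadrature, a gamma distribution shares any prescribed finite number of moments with a finitely supported distribution.

### 2.3 Identifiability

The idea is visible with two unbounded nodes. Suppose that $X_1\to X_2$ and that $X_2\mid X_1$ is Poisson with a non-constant rate $\theta_2(X_1)$. Then $\mathbb E(X_2)_2/(\mathbb EX_2)^2>1$. If $X_2$ is known to be conditionally Poisson, this inequality reveals that it has a parent. If the family is unknown, it does not, because a negative binomial node without parents can have the same ratio.

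However, $\theta_2(X_1)$ takes only countably many values. By Proposition 2.2, the marginal distribution of $X_2$ is not a GHD of any kind. Hence $X_2$ must have a parent, and the graph is $X_1\to X_2$.

For the general statement, the prior information consists of a possibly empty set $K\subseteq V$ and, for each $j\in K$, an integer $r_j\ge2$ and a number $\kappa_j>0$.

**Assumption 2.3 (Identifiability Condition).**

- (A1) For each edge $k\to j$, the variable $\theta_j(X_{\mathrm{Pa}(j)})$ is not almost surely a function of $X_{\mathrm{Nd}(j)\setminus\{k\}}$.
- (A2) For each $j\in K$, the moments ratio $c_{j,r_j}/c_{j,1}^{r_j}$ equals $\kappa_j$.
- (A3) At most one node outside $K$ is bounded.

Condition (A1) is the non-degeneracy condition of [13], in the form required by the strict Jensen inequalities there. If $P$ is positive on $\mathcal X_V$, it says only that each link depends on each of its arguments. A Bernoulli node cannot belong to $K$, because $\kappa_j>0$.

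**Theorem 2.4 (Identifiability with Unknown Families).** *The class of GHD DAG models satisfying Assumption 2.3 is identifiable. In particular, GHD DAG models with unbounded nodes are identifiable under (A1) alone, with the orders and parameters of all series and all links unknown.*

The case $K=V$ is the identifiability theorem of [13]. The case $K=\emptyset$ covers, for example, every network of Poisson, negative binomial and Poisson-beta nodes in which the type and shape parameters of each node are unknown. Once the graph is identified, the conditional factorial moments give every ratio $c_{j,r}/c_{j,1}^r$. Thus each series is identified as well, up to the scale of its argument.

Condition (A3) cannot be weakened.

**Proposition 2.5 (Necessity).** *Fix the prior information, and fix degrees $(N_j)_{j\in V}$ that occur in some model satisfying (A2). If two nodes outside $K$ are bounded, then there are two GHD DAG models with these degrees that satisfy (A1) and (A2), have different graphs, and have the same joint distribution.*

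Together, the two results show that the class defined by (A1), (A2) and given degrees is identifiable if and only if (A3) holds.

### 2.4 Both Forms of GHDs and Zero Inflation

A hypergeometric series also defines the power series distributions of Kemp [10],
$$Q_\theta(y)=\frac{c_y\theta^y}{y!\,F(\theta)}.$$
We call this the *probability form*, and the distributions of Section 2.2 the *factorial form*. The two forms give the same Poisson, binomial and negative binomial families, but they differ in general. The probability form is the one used in [6]. It includes the hyper-Poisson distributions and the Conway–Maxwell–Poisson distributions with integer exponent.

A *family* is now a pair $(F,\tau)$, with $\tau=0$ for the probability form and $\tau=1$ for the factorial form. Its parameter set $\Theta$ is an open interval with left endpoint zero. For $\tau=0$, the right endpoint is the radius of convergence of $F$. For $\tau=1$, it is the supremum of the admissible values. In both cases the p.g.f. satisfies
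$$g_\theta(s)=\frac{F(\theta(s-\tau))}{F(\theta(1-\tau))}\ \text{ near }s=\tau,\qquad g_\theta^{(r)}(\tau)=\frac{c_r\theta^r}{F(\theta(1-\tau))}.\tag{2}$$
The denominator is at least one. We use three further facts about $\theta\in\Theta$:

- (F1) $g_\theta$ is analytic on a disc of radius greater than one.
- (F2) For each integer $0\le y\le N$, the probability $Q_\theta(y)$ is positive and real-analytic in $\theta$.
- (F3) $Q_\theta(0)$ is non-increasing in $\theta$ and tends to one as $\theta\to0$.

These are immediate for $\tau=0$. For $\tau=1$, take an admissible $\theta_1>\theta$ and put $\rho=\theta/\theta_1$. Binomial thinning shows that $\theta$ is admissible and that $Q_\theta(y)=\rho^yg_{\theta_1}^{(y)}(1-\rho)/y!$, which gives (F2) and (F3). Fact (F1) was noted in Section 2.2.

**Definition 2.6 (Extended GHD DAG Models).** Fix $\ell\in\{0,1\}$. An *extended GHD DAG model* assigns to each node a family $(F_j,\tau_j)$, a link $\theta_j:\mathcal X_{\mathrm{Pa}(j)}\to\Theta_j$, and an inflation function $\omega_j:\mathcal X_{\mathrm{Pa}(j)}\to[0,1)$. Its conditional distributions are
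$$q_j(\cdot\mid x)=\omega_j(x)\,\delta_0+(1-\omega_j(x))\,Q_{j,\theta_j(x)}.$$
If $\ell=0$, all $\omega_j$ vanish. If $\ell=1$, they are arbitrary.

By (F2), the joint distribution of an extended model is positive on $\mathcal X_V$. The restriction to the open interval $\Theta_j$ excludes boundary cases with power-law tails, such as the Waring distribution.

**Assumption 2.7.**

- (B1) For each edge $j\to k$, there are two parent configurations of $k$ that differ only in coordinate $j$, both have that coordinate at least $\ell$, and give different distributions $q_k$.
- (B2) For each $j\in K$, the family $(F_j,\tau_j)$ is known and $N_j\ge\ell+2$.
- (B3) At most one node outside $K$ is bounded.

**Theorem 2.8 (Identifiability of Extended Models).** *For each $\ell\in\{0,1\}$, the class of extended GHD DAG models satisfying Assumption 2.7 is identifiable. In particular, if all nodes are unbounded, then (B1) suffices, with all forms, series, links and inflation functions unknown.*

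For $\ell=0$, condition (B1) says that no edge is redundant. For $\ell=1$, it also rules out an edge that acts only through the indicator of $X_j>0$. It does allow an edge that acts only on the inflation probability of the child.

Edges acting only through indicators can indeed be reversible. Let $I_1,I_2$ be fair binary variables that agree with probability $0.6$. Put $X_j=I_jU_j$, where $U_1,U_2$ are zero-truncated Poisson(1) variables, independent of each other and of $(I_1,I_2)$. Since $0.4>e^{-1}$, all marginal and conditional distributions are zero-inflated Poisson, and both directions fit.

Theorem 2.8 needs a new argument because the no-mixture property is false in the probability form. The sequence $(y!)^3$ is an indeterminate Stieltjes moment sequence [2], so it is the moment sequence of a discrete measure $\nu$ on $(0,\infty)$ [19]. For $F(z)=\sum_yz^y/(y!)^4$, we obtain
$$\int Q_t(y)\,e^{-1}F(t)\,d\nu(t)=e^{-1}/y!.$$
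Thus a Poisson distribution is a nontrivial countable mixture from an unbounded family. The proof shows that this can happen only when the mixing parameter is unbounded, and that two DAG factorizations of one distribution force it to be bounded.

### 2.5 Models with Many Bounded Nodes

When (B3) fails, non-identifiable models remain exceptional, provided that the nodes with children take enough values. Let $\mathbf t$ be the vector of all link values $\theta_k(x)$, where $k\in V$ and $x$ ranges over the parent configurations in which every unbounded parent is zero. This vector ranges over a finite-dimensional open box.

**Theorem 2.9 (Generic Identifiability).** *Fix $\ell$, a DAG $G$, the families and the inflation functions. Suppose that $N_j\ge\ell+2$ for every node $j$ that has a child. There is a Lebesgue null set $\mathcal Z$ with the following property. If the model satisfies (B1) and $\mathbf t\notin\mathcal Z$, then every extended GHD DAG model that satisfies (B1) and has the same joint distribution has graph $G$.*

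The competing model has arbitrary families and need not be generic. For $\ell=0$, the hypothesis on $N_j$ says that Bernoulli nodes are sinks. It cannot simply be dropped: by the first step in the proof of Proposition 2.5, every two-node model with a Bernoulli parent and a binomial child is reversible. When only the probability form is allowed and there is no inflation, the nonlinearity criterion of [20] already gives a result of this kind.

## 3 Estimation

A countable mixture can be arbitrarily close to a GHD, so it is not evident that Theorem 2.4 leads to a consistent estimator. We show that it does for the models of Definition 2.1 with unbounded nodes. The construction follows the principle of Dembo and Peres [7] that disjoint countable unions of closed hypotheses can be told apart.

For $m\ge1$, let $\mathcal F_m$ consist of the series with $N=\infty$ that admit monic $A$ and $B$ of degree at most $m$, with coefficients in $[-m,m]$ and with $|A(r)|,|B(r)|\ge1/m$ for all $r\in\mathbb N$. Every series with $N=\infty$ lies in some $\mathcal F_m$. Let $\mathcal P(G',m)$ be the set of distributions of GHD DAG models on $G'=(V,E')$ with series in $\mathcal F_m$ and arbitrary links.

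Let $\widehat P$ be the empirical probability mass function of $n$ independent samples. Define $(\widehat G,\widehat m)$ as any minimizer of
$$\widehat{\mathcal S}(G',m)=\inf_{P'\in\mathcal P(G',m)}\|\widehat P-P'\|_\infty+n^{-1/3}\big(m+|E'|\big).$$
The estimator requires no families, no bound on their orders and no skeleton.

**Theorem 3.1 (Recovery of the Graph).** *Suppose that $P$ is positive on $\mathbb N^p$ and comes from a GHD DAG model on $G$ satisfying (A1). Then there is $n_0$, depending on $P$, such that*
$$\Pr(\widehat G=G)\ge1-2\exp(-n^{1/3}/2)\qquad\text{for all }n\ge n_0.$$
*In particular, almost surely $\widehat G=G$ for all large $n$.*

This guarantee concerns a fixed distribution. We do not claim a polynomial run-time or a high-dimensional rate, which [13] gives for known families and a known skeleton.

## 4 Appendix

### 4.1 Proof for Proposition 2.2

We first locate the atoms of a measure whose moments satisfy a recurrence. Converting such a recurrence into a differential equation is a standard technique (see, e.g., [1]), and distributions with moments of Gamma type are surveyed in [9]. We prove the version we need, which assumes neither a density nor a compact support.

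**Proposition 4.1.** *Let $\nu$ be a finite positive measure on $[0,\infty)$ with moments $\mu_r\le C^rr!$ for $r\ge1$. Suppose that*
$$\sum_{k=0}^{m}R_k(r)\,\mu_{r+k}=0\qquad\text{for all large }r,$$
*where each $R_k$ is a rational function with a finite limit $\rho_k$ at infinity. Then every atom $t_0>0$ of $\nu$ is a root of $\chi(t)=\sum_k\rho_kt^k$.*

*Proof.* Multiply the recurrence by a monic common denominator of the $R_k$, and then by $(r)_{r_0}$ for a large $r_0$. This gives $\sum_kL_k(r)\mu_{r+k}=0$ for every $r\in\mathbb N$. For some $d$, each $L_k$ is a polynomial of degree at most $d$ whose coefficient of $r^d$ is $\rho_k$.

By the moment bound, $\phi(z)=\int e^{zt}d\nu(t)$ is analytic on a half-plane $\operatorname{Re}z<\epsilon$ with $\epsilon>0$. Near zero, $\phi^{(k)}(z)=\sum_r\mu_{r+k}z^r/r!$. Therefore
$$\sum_kL_k\Big(z\frac{d}{dz}\Big)\phi^{(k)}(z)=0$$
near zero, and hence on the whole half-plane.

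The operator $L_k(z\,d/dz)$ equals $\rho_kz^d(d/dz)^d$ plus a linear combination of the operators $z^a(d/dz)^a$ with $a<d$. Every derivative of $\phi$ is bounded on the imaginary axis. Dividing by $z^d$ and setting $z=i\xi$ gives
$$\psi(\xi):=\int e^{i\xi t}\,t^d\chi(t)\,d\nu(t)=\sum_k\rho_k\phi^{(k+d)}(i\xi)\longrightarrow0\qquad(|\xi|\to\infty).$$
By Fubini's theorem and dominated convergence,
$$t_0^d\,\chi(t_0)\,\nu(\{t_0\})=\lim_{L\to\infty}\frac1{2L}\int_{-L}^{L}e^{-i\xi t_0}\psi(\xi)\,d\xi=0.\qquad\blacksquare$$

We also need the following fact about the factorial form:
$$\text{if the admissible values of }F\text{ are unbounded, then }c_r\ge c_1^r\text{ for all }r\ge1.\tag{3}$$
Indeed, $(y)_r\ge\max(y-r,0)^r$ on $\mathbb N$, and the right side is convex in $y$. Jensen's inequality gives $c_r\theta^r\ge\max(c_1\theta-r,0)^r$. Divide by $\theta^r$ and let $\theta\to\infty$.

*Proof of Proposition 2.2.* We may assume that $T$ is not almost surely zero. Let $Y$ have the GHD with series $H(z)=\sum_rh_rz^r/r!$ and parameter $\lambda$. With $\mu_r=\mathbb ET^r$,
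$$c_r\mu_r=\mathbb E(Y)_r=h_r\lambda^r\qquad(r\in\mathbb N).$$
The left side is positive, so $\lambda>0$ and $H$ does not terminate. We have $\mu_r\le C^rr!$. This is clear if $T$ is bounded, and otherwise it follows from (3) for $F$ and (1) for $H$.

The display also gives $\mu_{r+1}=R(r)\mu_r$ for all $r\in\mathbb N$, where $R$ is a rational function with no pole in $\mathbb N$. If $R$ has a finite limit $\rho$ at infinity, Proposition 4.1 applies with $\chi(t)=t-\rho$. Otherwise we divide by $R$ and obtain $\chi=-1$. Either way, $T$ has at most one positive atom.

Since $T$ is discrete, its distribution is $(1-w)\delta_0+w\delta_t$ for some $t>0$ and $w>0$. Then $\mu_r=wt^r$ for $r\ge1$, so $R(r)=t$ at every positive integer. Hence $R$ is the constant $t$. It follows that $wt=\mu_1=R(0)\mu_0=t$, and $w=1$. $\blacksquare$

### 4.2 Proof for Theorem 2.4

*Proof.* We build a common ordering one node at a time, as in [13, 14]. Let $M$ and $M'$ satisfy Assumption 2.3 and have the same distribution. Suppose that $S\subsetneq V$ is ancestral in both graphs and that each of its nodes has the same parents in both. This holds for $S=\emptyset$. We show that $S$ can be enlarged. Note that $S\subseteq\mathrm{Nd}(j)\cap\mathrm{Nd}'(j)$ for all $j\notin S$.

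*Step 1: If $j\notin S$ is unbounded or belongs to $K$, and $\mathrm{Pa}(j)\subseteq S$, then $\mathrm{Pa}'(j)\subseteq S$.* Condition on a value of $X_S$ that has positive probability. Under $M$, the variable $X_j$ then has a GHD with series $F_j$. Under $M'$, its distribution is a mixture from the family of $F'_j$. The mixing variable is $T=\theta'_j(X_{\mathrm{Pa}'(j)})$, which takes countably many values.

If $j$ is unbounded, Proposition 2.2 shows that $T$ is constant. If $j\in K$, write $r=r_j$. The two models give
$$\kappa_j\,(c'_{j,1}\mathbb ET)^r=\kappa_j\,(\mathbb EX_j)^r=\mathbb E(X_j)_r=\kappa_j\,\mathbb E\big[(c'_{j,1}T)^r\big],$$
and strict convexity again shows that $T$ is constant.

Thus $\theta'_j(X_{\mathrm{Pa}'(j)})$ is almost surely a function of $X_S$. A parent $k\in\mathrm{Pa}'(j)\setminus S$ would violate (A1), since $S\subseteq\mathrm{Nd}'(j)\setminus\{k\}$.

*Step 2: Some $j\notin S$ has all its parents in $S$ in both graphs.* By acyclicity, there are $j,j'\notin S$ with $\mathrm{Pa}(j)\subseteq S$ and $\mathrm{Pa}'(j')\subseteq S$. If either node is unbounded or belongs to $K$, apply Step 1, exchanging the models if necessary. Otherwise $j=j'$ by (A3).

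*Step 3: This node has the same parents in both graphs.* Almost surely,
$$c_{j,1}\theta_j(X_{\mathrm{Pa}(j)})=\mathbb E(X_j\mid X_S)=c'_{j,1}\theta'_j(X_{\mathrm{Pa}'(j)}).$$
If $k\in\mathrm{Pa}(j)\setminus\mathrm{Pa}'(j)$, the left side is a function of $X_{S\setminus\{k\}}$, which contradicts (A1). The reverse inclusion is symmetric.

Hence $S\cup\{j\}$ satisfies the induction hypothesis, and eventually $G=G'$. $\blacksquare$

### 4.3 Proof for Proposition 2.5

*Proof.* We first show that every positive distribution on $\{0,\dots,N\}$ is a GHD, with real parameters $a$ and $b$. Consider the vectors
$$\Big(\sum_{i=1}^u\log\frac{a_i+r}{b_i+r}\Big)_{0\le r<N},\qquad u\ge1,\quad a_i,b_i>0.$$
They form an additive subgroup of $\mathbb R^N$. For $u=N$ and distinct $a_i$, the Jacobian with respect to $a$ is the nonsingular Cauchy matrix $(1/(a_i+r))$. The subgroup therefore contains an open set, so it equals $\mathbb R^N$.

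Let $c_0,\dots,c_N>0$ be the factorial moments of the given distribution. We can now choose $a$ and $b$ such that
$$\frac{c_{r+1}}{c_r}=(N-r)\prod_i\frac{a_i+r}{b_i+r}\qquad(0\le r<N).$$
The distribution is then the GHD with series ${}_{u+1}F_u[-N,a;b;-z]$ and parameter $1$.

Now let $j,k\notin K$ be bounded. Give $(X_j,X_k)$ the auto-binomial distribution [3]
$$P(X_j=x,X_k=y)\propto\binom{N_j}{x}\binom{N_k}{y}2^{xy}.$$
Then $X_k\mid X_j=x$ is binomial with success probability $2^x/(1+2^x)$, and symmetrically for $X_j\mid X_k$. Both marginals are GHDs by the first step.

Make every other node isolated, with a series of the prescribed degree that satisfies (A2) and a positive admissible parameter. The graphs with the single edge $j\to k$ and the single edge $k\to j$ both represent this distribution, and both models satisfy (A1) and (A2). $\blacksquare$

### 4.4 Proof for Theorem 2.8

We remove common sinks one at a time, a strategy familiar from additive noise models [17]. We use three propositions. The first extends the no-mixture property to both forms.

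**Proposition 4.2.** *Let $(F,\tau)$ be a family with $N=\infty$. Let $t_1,t_2,\dots\in\Theta$ be finitely or countably many points, with weights $w_i>0$. Suppose that*
$$w_0\delta_0+\sum_{i\ge1}w_iQ_{t_i}=\omega\delta_0+(1-\omega)Q^*_\lambda,$$
*where $w_0\ge0$, $0\le\omega<1$, and $Q^*_\lambda$ belongs to any family $(H,\tau^*)$, with $\lambda$ in its open parameter interval. If $\tau=0$, suppose also that $\sup_it_i<\infty$. Then all $t_i$ are equal.*

The other two propositions share the following setting. Let $M$ and $M'$ be extended models with the same distribution, and let $j$ be a sink of $G'$. Put $D=\mathrm{De}(j)$, where descendants and non-descendants refer to $G$. Fix a value of $X_{\mathrm{Nd}(j)}$ and condition all probabilities on it.

Then $\theta'_j$ and $\omega'_j$ become functions $t(x)$ and $\omega(x)$ of $x\in\mathcal X_D$. Since $j$ is a sink of $G'$,
$$P(X_j=y,\,X_D=x)=P(X_D=x)\,(1-\omega(x))\,Q'_{j,t(x)}(y)\qquad(y\ge\ell).\tag{4}$$
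Since $\mathrm{Nd}(j)\cup\{j\}$ is ancestral in $G$,
$$P_y(x):=P(X_D=x\mid X_j=y)=\prod_{k\in D}q_k(x_k\mid x_{\mathrm{Pa}(k)}),\tag{5}$$
where $x_j=y$ and the non-descendants take their fixed values.

**Proposition 4.3.** *If $j$ is unbounded and $\tau'_j=0$, then $\sup_xt(x)<\infty$.*

**Proposition 4.4.** *Suppose that $M$ satisfies (B1). Suppose also that $j$ is unbounded, or that $N_j\ge\ell+2$ and $j$ has the same family in both models. Then $j$ is a sink of $G$.*

*Proof of Theorem 2.8.* Let $M$ and $M'$ satisfy Assumption 2.7 and have the same distribution. Choose a sink of each graph. If either is unbounded or belongs to $K$, it is a sink of both graphs by Proposition 4.4. Otherwise the two sinks coincide by (B3). Hence there is a common sink $j$.

Both $q_j$ and $q'_j$ equal the conditional distribution of $X_j$ given $X_{V\setminus\{j\}}$. By positivity and (B1), both $\mathrm{Pa}(j)$ and $\mathrm{Pa}'(j)$ equal the set of coordinates on which this distribution depends.

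Deleting $j$ leaves two extended models for $X_{V\setminus\{j\}}$ that satisfy Assumption 2.7. Induction on $p$ gives $G=G'$. $\blacksquare$

#### 4.4.1 Proof for Proposition 4.2

*Proof.* The mixture is unbounded, so $H$ does not terminate. Let $g$ be the common p.g.f. of the two sides. By (F1) for $Q^*_\lambda$, it is analytic on a disc of radius greater than one. Define the finite measure
$$\nu=\sum_{i\ge1}\frac{w_i}{F(t_i(1-\tau))}\,\delta_{t_i}.$$
By (2), its moments satisfy
$$g^{(r)}(\tau)=c_r\mu_r\qquad(r\ge1).\tag{6}$$
We have $\mu_r\le C^rr!$. This is clear if the $t_i$ are bounded. Otherwise $\tau=1$, and the bound follows from (3), (6) and Cauchy's estimate for $g^{(r)}(1)$.

Let $A$ and $B$ be the monic polynomials of $H$, with degrees $u$ and $v$, so that $u\le v+1$. Write $H(z)=\sum_mh_mz^m/m!$ and $\vartheta=(s-\tau^*)\,d/ds$. For $r\ge1$ and $s$ near $\tau^*$,
$$g^{(r)}(s)=C_0\sum_{m\ge0}h_{r+m}\lambda^{r+m}\frac{(s-\tau^*)^m}{m!},$$
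where $C_0$ does not depend on $r$. Since $B(r+m)h_{r+m+1}=A(r+m)h_{r+m}$, we obtain
$$B(r+\vartheta)\,g^{(r+1)}=\lambda\,A(r+\vartheta)\,g^{(r)}.\tag{7}$$
By analytic continuation, (7) holds on the whole disc, and in particular at $s=\tau$.

Let $\Delta$ be the forward difference, and put $A_k=\Delta^kA/k!$ and $B_k=\Delta^kB/k!$. Newton's formula gives
$$A(r+\vartheta)=\sum_kA_k(r)(\vartheta)_k=\sum_kA_k(r)(s-\tau^*)^k\frac{d^k}{ds^k},$$
and likewise for $B$. Put $\sigma=\tau-\tau^*\in\{-1,0,1\}$, with $\sigma^0=1$. Evaluating (7) at $s=\tau$ and using (6), we get
$$\sum_{k=0}^v\sigma^kB_k(r)\frac{c_{r+k+1}}{c_r}\,\mu_{r+k+1}-\lambda\sum_{k=0}^u\sigma^kA_k(r)\frac{c_{r+k}}{c_r}\,\mu_{r+k}=0.\tag{8}$$

The coefficients in (8) are rational functions of $r$. With $\gamma\le1$ the exponent of $F$ in (1),
$$B_k(r)\frac{c_{r+k+1}}{c_r}\sim\binom vkr^{v+\gamma-(1-\gamma)k},\qquad A_k(r)\frac{c_{r+k}}{c_r}\sim\binom ukr^{u-(1-\gamma)k}.$$
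Divide (8) by $r^d$, where $d=\max(u,v+\gamma)$. By Proposition 4.1, every $t_i$ is a root of the resulting polynomial $\chi$.

If $\gamma<1$, only terms with $k=0$ survive in the limit, and
$$\chi(t)=\mathbf 1\{v+\gamma=d\}\,t-\lambda\,\mathbf 1\{u=d\}.$$
This is a nonzero polynomial of degree at most one.

If $\gamma=1$, then $d=v+1$, and
$$\chi(t)=(1+\sigma t)^v\,\big[\,t-\lambda\,\mathbf 1\{u=v+1\}(1+\sigma t)\big].$$
The bracket is a nonzero polynomial of degree at most one. The factor $1+\sigma t$ has a positive root only when $\sigma=-1$, and that root is $1$. In that case $\tau=0$ and $\Theta=(0,1)$, so no $t_i$ equals $1$.

In both cases the $t_i$ take only one value. $\blacksquare$

#### 4.4.2 Proof for Proposition 4.3

*Proof.* We show that raising $X_j$ above $1$ cannot increase the parameter of an unbounded descendant. This keeps a fixed amount of the mass of $P_y$ on a finite set, which bounds $t$.

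*Step 1: A lower bound within one family.* Take any family with $N=\infty$, and let $\alpha<\beta$ lie in its parameter interval. We claim that, as $r\to\infty$,
$$J_r:=\sum_{m\ge1}Q_\beta(m)^rQ_\alpha(m)^{1-r}\ge\exp\big(r^2\log(\beta/\alpha)-O(r\log r)\big).\tag{9}$$
In the probability form, the term $m=r$ equals $Q_\alpha(r)(\beta/\alpha)^{r^2}(F(\alpha)/F(\beta))^r$. The claim follows from (1).

In the factorial form, define the distributions $\widetilde Q_\theta(m)=(m)_rQ_\theta(m)/(c_r\theta^r)$ on $\{m\ge r\}$. Let $Y\sim\widetilde Q_\beta$ and $U=\widetilde Q_\alpha(Y)/\widetilde Q_\beta(Y)$. Then $\mathbb EU=1$ and $\mathbb EY=r+\beta c_{r+1}/c_r=O(r)$. We use $(m)_r\le m^r$, followed by Jensen's inequality for the convex function $(a,b)\mapsto a^{-r}b^{1-r}$ on $(0,\infty)^2$. This gives
$$J_r\ge c_r\beta^r(\beta/\alpha)^{r(r-1)}\,\mathbb E\big[Y^{-r}U^{1-r}\big]\ge c_r\beta^r(\beta/\alpha)^{r(r-1)}(\mathbb EY)^{-r}.$$
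Again (9) follows from (1).

*Step 2: An upper bound from $M'$.* Put
$$w(x)=\frac{P(X_D=x)(1-\omega(x))}{F'_j(t(x))},\qquad\mu_y=\sum_xw(x)t(x)^y.$$
Then $w(x)>0$ and $\sum_xw(x)\le1$. For $y\ge1$, equation (4) gives
$$P_y(x)=\frac{w(x)t(x)^y}{\mu_y},\qquad\mu_y=\frac{y!\,P(X_j=y)}{c'_{j,y}}\le\frac{y!}{c'_{j,y}}.$$
By (1), for each fixed $y\ge1$ and $r\to\infty$,
$$\sum_xP_y(x)^rP_1(x)^{1-r}=\mu_y^{-r}\mu_1^{r-1}\mu_{r(y-1)+1}\le\exp\big(O(r\log r)\big).\tag{10}$$

*Step 3: The links do not increase.* For $k\in D$, write $\theta_k(y,x)$ for the link of $k$ in $M$ at $X_j=y$ and $X_D=x$. We claim that, for every unbounded $k\in D$,
$$\theta_k(y,x)\le\theta_k(1,x)\qquad\text{for all }y\ge1\text{ and }x\in\mathcal X_D.\tag{11}$$
Suppose instead that $\beta=\theta_k(y,x)$ exceeds $\alpha=\theta_k(1,x)$. Fix an ordering of $G$. For $m\ge1$, let $\Omega_m$ be the event that $X_k=m$ and that the nodes of $D$ preceding $k$ take their values in $x$.

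By (5), $P_y(\Omega_m)=b\,Q_{k,\beta}(m)$ and $P_1(\Omega_m)=a\,Q_{k,\alpha}(m)$, where $a,b\in(0,1]$ do not depend on $m$. The events $\Omega_m$ are disjoint. Applying Jensen's inequality on each of them, we see that the left side of (10) is at least
$$\sum_{m\ge1}P_y(\Omega_m)^rP_1(\Omega_m)^{1-r}\ge b^rJ_r,$$
where $J_r$ refers to the family of $k$. For large $r$, this contradicts (9) and (10). Hence (11) holds.

*Step 4: Conclusion.* Let $\mathcal X^0$ be the finite set of those $x\in\mathcal X_D$ with $x_k=0$ at every unbounded $k\in D$. By (11), (F2) and (F3), there is $\epsilon\in(0,1]$ such that
$$q_k(0\mid x_{\mathrm{Pa}(k)})\ge Q_{k,\theta_k(y,x)}(0)\ge Q_{k,\theta_k(1,x)}(0)\ge\epsilon$$
for all unbounded $k\in D$, all $x\in\mathcal X^0$ and all $y\ge1$.

Insert this bound in (5). The remaining factors, which belong to the bounded nodes, sum to one over $\mathcal X^0$, as one sees by summing in reverse order. Hence $P_y(\mathcal X^0)\ge\epsilon^{|D|}$ for every $y\ge1$.

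Let $t_*$ be the maximum of $t$ on $\mathcal X^0$. For every $x\in\mathcal X_D$,
$$w(x)t(x)^y\le\mu_y\le\epsilon^{-|D|}\sum_{z\in\mathcal X^0}w(z)t(z)^y\le\epsilon^{-|D|}t_*^y.$$
Taking $y$-th roots and letting $y\to\infty$ gives $t(x)\le t_*$. $\blacksquare$

#### 4.4.3 Proof for Proposition 4.4

*Proof.* Given the fixed value of $X_{\mathrm{Nd}(j)}$, model $M$ says that $X_j$ has a possibly zero-inflated GHD, with some parameter $\lambda$. Model $M'$ says that its distribution is a mixture of $\delta_0$ and the distributions $Q'_{j,t(x)}$. The latter have the positive weights $P(X_D=x)(1-\omega(x))$.

If $j$ is unbounded, Propositions 4.2 and 4.3 show that $t$ is constant.

In the other case, form the measure $\nu$ as in the proof of Proposition 4.2. The families agree, so (2) gives $c_{j,r}\mu_r=C_0\,c_{j,r}\lambda^r$ for $r\ge\ell$, with $C_0$ independent of $r$. Since $N_j\ge\ell+2$, we can cancel $c_{j,r}$ for $r=\ell,\ell+1,\ell+2$. Therefore $\int t^\ell(t-\lambda)^2d\nu(t)=0$, and again $t$ is constant.

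With $t$ constant, (4) shows that $P_y$ is the same for all $y\ge\ell$ in $\mathcal X_j$. Suppose that $j$ has a child $k$ in $G$. By (5) and positivity, $q_k(\cdot\mid x_{\mathrm{Pa}(k)})$ is the conditional distribution under $P_y$ of $X_k$ given the nodes of $D$ that precede it. It is therefore the same for all $x_j\ge\ell$. This holds for every value of $X_{\mathrm{Nd}(j)}$, which contradicts (B1). $\blacksquare$

### 4.5 Proof for Theorem 2.9

*Proof.* Let $f$ be a positive function on $\{0,\dots,N\}$ with $\ell+2\le N<\infty$. Put $g(s)=\sum_yf(y)s^y$ and
$$I_\tau(f)=\frac{g^{(\ell)}(\tau)\,g^{(\ell+2)}(\tau)}{g^{(\ell+1)}(\tau)^2},\qquad\tau\in\{0,1\}.$$
This quantity does not change when $f$ is multiplied by a positive constant. By (2), it equals $c_\ell c_{\ell+2}/c_{\ell+1}^2$ for every member of a family $(F,\tau)$. When $\ell=1$, the same holds for zero-inflated members.

Fix an ordering of $G$. Let $W$ be ancestral in $G$, let $j\in W$ be a bounded node with a child in $W$, and let $k$ be its last child in $W$. We condition on $X_k=m$ and $X_{W\setminus\{j,k\}}=0$, a choice of events also used in [8]. The node $k$ is not a parent of $j$ or of any other child of $j$ in $W$. Hence, for $m\in\{0,1\}$, the conditional distribution of $X_j$ is proportional to
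$$f_m(y)=a(y)\,q_k(m\mid y).$$
Here the other parents of $k$ are set to zero. The positive function $a$ is the product of the factors of $j$ and of its other children in $W$, and it does not depend on $m$.

By (F2), the function
$$\Phi_{W,j,\tau}(\mathbf t)=I_\tau(f_1)-I_\tau(f_0)$$
is real-analytic on the parameter box. We show that it is not identically zero.

The ratios $q_k(1\mid y)/q_k(0\mid y)$, for $0\le y\le N_j$, depend on distinct coordinates of $\mathbf t$. By (F2) and (F3), each takes all sufficiently small positive values. Choose them equal to $2\epsilon$ at $y=\ell$ and to $\epsilon$ elsewhere. The generating function of $f_1/\epsilon$ is then that of $f_0$ plus $f_0(\ell)s^\ell$. This raises the $\ell$-th derivative and leaves the next two unchanged, so $\Phi_{W,j,\tau}>0$ at this point.

Let $\mathcal Z$ be the union of the zero sets of these finitely many functions. It is a null set. Suppose that $\mathbf t\notin\mathcal Z$, and let $M'$ be a competing model. Assume that some common sinks have been removed, leaving a nonempty set $W$ that is ancestral in both graphs. Let $j$ be a sink of $G'$ within $W$.

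If $j$ is unbounded, it is a sink of $G$ within $W$ by Proposition 4.4. Suppose that $j$ is bounded and has a child in $W$ under $G$. Then $f_0$ and $f_1$ are proportional to conditional distributions $q'_j(\cdot\mid x)$ from a single family. This gives $\Phi_{W,j,\tau'_j}(\mathbf t)=0$, a contradiction.

Thus $j$ is a common sink. Its parents agree as in the proof of Theorem 2.8, and induction gives $G=G'$. $\blacksquare$

### 4.6 Proof for Theorem 3.1

*Proof.* Let $m^*$ be the least $m$ with $P\in\mathcal P(G,m)$, and put $L=m^*+|E|$.

*Step 1: If $P$ has distance zero from $\mathcal P(G',m)$, then $P\in\mathcal P(G',m)$.* Let $P_i\in\mathcal P(G',m)$ converge to $P$ pointwise. By Scheffé's lemma, they converge in total variation. Since $P$ is positive, all conditional distributions converge, and $P$ factorizes along $G'$.

Pass to a subsequence on which, at every node, the polynomials $A$ and $B$ have fixed degrees and converge. Their limits define a series in $\mathcal F_m$, and the coefficients satisfy $c_r^{(i)}\to c_r$.

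Fix a node and a parent configuration. Let $Y_i$ have the corresponding conditional distribution under $P_i$, with parameter $\theta^{(i)}$. Suppose that $\theta^{(i)}\to\infty$ along a subsequence. Then $\mathbb EY_i\to\infty$, and the Paley–Zygmund inequality gives
$$\liminf_i\Pr(Y_i\ge\mathbb EY_i/2)\ge\frac{c_1^2}{4c_2}>0.$$
This contradicts the convergence of $Y_i$ in distribution.

So the sequence $\theta^{(i)}$ is bounded, and it has a limit point $\theta$. The moments of $Y_i$ of each order are bounded, which gives uniform integrability. The limiting distribution therefore has factorial moments $c_r\theta^r$, so it is $Q_\theta$. Hence $P\in\mathcal P(G',m)$.

*Step 2: If $P\in\mathcal P(G',m)$ and $m+|E'|\le L$, then $G'=G$.* Delete from $G'$ each edge $k\to j$ for which the link of $j$ does not depend on $x_k$. By positivity, the resulting model satisfies (A1). By Theorem 2.4, its graph is $G$. Thus $E'\supseteq E$ and $m\ge m^*$, which forces $E'=E$.

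*Step 3: Concentration.* The Dvoretzky–Kiefer–Wolfowitz–Massart inequality [12] states that an empirical distribution function deviates from the true one by at least $\epsilon$, in the supremum norm, with probability at most $2e^{-2n\epsilon^2}$. Apply it to an enumeration of $\mathbb N^p$. With $\epsilon_n=n^{-1/3}$, this gives
$$\Pr\big(\|\widehat P-P\|_\infty\ge\epsilon_n\big)\le2\exp(-n^{1/3}/2).$$

Outside this event, $\widehat{\mathcal S}(G,m^*)<(L+1)\epsilon_n$. Every minimizer therefore satisfies $\widehat m+|\widehat E|\le L$, and $P$ lies within distance $(L+2)\epsilon_n$ of $\mathcal P(\widehat G,\widehat m)$.

Only finitely many pairs $(G',m)$ have $m+|E'|\le L$. Hence there is $n_0$, depending on $P$, such that this distance must be zero when $n\ge n_0$. Steps 1 and 2 then give $\widehat G=G$. The almost sure statement follows from the Borel–Cantelli lemma. $\blacksquare$
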